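# A Nonlinear Chazan–Miranker Theorem for Generalized Multisplitting Asynchronous Iteration

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We replace the contraction hypothesis in Su's theorem on generalized multisplitting asynchronous iteration by a condition on one explicit monotone map. For equicontinuous families of operators with a common fixed point, it is necessary and sufficient for local convergence that is uniform over all admissible schedules and finite lists of starting vectors. The weights may overlap and overrelax. For finitely many continuous subanalytic operators, convergence alone forces the condition, provided no component belongs to a single processor with weight one. For stationary analytic operators and arbitrary weights, the condition is equivalent to local convergence together with stability, so this property is decidable for polynomial operators with rational data.

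## 1. MULTISPLITTING AND CONDITIONS FOR ASYNCHRONOUS CONVERGENCE

A multisplitting method for $Ax=b$, $A\in\mathbb R^{N\times N}$, in the sense of O'Leary and White [14], uses $L$ splittings $A=M_l-N_l$ and nonnegative diagonal weights $E_l$. Processor $l$ evaluates $T_l(z)=M_l^{-1}(N_lz+b)$, and the weighted results are added. Bru, Elsner, and Neumann [4] let the processors run without waiting for each other. Su [16] allowed a whole set $S_k$ of them to report at step $k$, with operators that may be nonlinear and may change. This gives the *generalized multisplitting asynchronous iteration* (GMAI)

$$x^{k+1}=\Big(I-\sum_{l\in S_k}E_l\Big)x^k+\sum_{l\in S_k}E_lT_{k,l}(z^{k,l}),\qquad z^{k,l}_n=x_n^{k-d_{k,l,n}}.\tag{1.1}$$

Let $\|x\|_v=\max_n|x_n|/v_n$ with $v$ positive, and let $0<\beta<1$. The main theorem of [16] gives local convergence to $x^*$, for all admissible schedules, if

$$\|T_{k,l}(z)-x^*\|_v\le\beta\|z-x^*\|_v\ \text{ near }x^*,\qquad \sum_{l}E_l<\frac{2}{1+\beta}I.\tag{1.2}$$

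In the first inequality, both vectors may instead be restricted to the components on which $E_l$ is nonzero.

Contraction in a weighted maximum norm is the standard hypothesis in this subject. See [8, 11], and also [1, 2] for later multisplitting schemes and [10] for rates. The nested set theorem of Bertsekas [3] is more general, but it leaves the sets to be found. In the converse direction, Chazan and Miranker [5] proved that $\rho(|H|)<1$ is necessary and sufficient for a linear iteration with matrix $H$. Converses are also known for finite state spaces [19, 12] and for monotone differential systems [9]. Tsitsiklis [18] gave one of Lyapunov type for operators applied in a free order. We know of no finite-dimensional criterion in the literature that is necessary and sufficient for nonlinear, nonmonotone operators on $\mathbb R^N$.

Our criterion concerns a map $\Gamma$ acting on the $2N$ distances from $x^*$ to the faces of a box. It requires that $\Gamma(r)\ge r$ have no small solution $r\ne0$. Treating upper and lower bounds as separate variables is familiar from mixed monotone systems [15]. The form of the condition, and the passage from it to a path of decay, come from small-gain theory [6]. The sufficiency proof combines these ideas with the arguments of [3, 16]. The new parts are the exact formula for $\Gamma$ under overlap and overrelaxation, and above all the necessity. The difficulty there is that an iteration stores only finitely many numbers, and must eventually discard each of them, whereas $\Gamma$ refers to all points of a box.

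Section 2 states and proves the convergence theorems. Section 3 evaluates the criterion for several classes of equations.

## 2. NECESSARY AND SUFFICIENT CONDITIONS FOR CONVERGENCE

The data in (1.1) are subject to the following conventions.

- $E_l$: nonnegative and diagonal, with entries $e_{l,n}$, and $e_n\equiv\sum_le_{l,n}>0$ for every $n$.
- $T_{k,l}$: any member of a given nonempty set $\mathscr T_l$ of maps $\mathbb R^N\to\mathbb R^N$, the *pool* of processor $l$.
- $S_k$: a nonempty subset of $\{1,\dots,L\}$; every $l$ lies in infinitely many $S_k$.
- $d_{k,l,n}$: $0\le d_{k,l,n}\le k$, and $k-d_{k,l,n}\to\infty$.
- $x^0,\dots,x^s$: the *start*, of any finite length; (1.1) applies for $k\ge s$. In [16], $s=0$.

The requirements on $S_k$ and $d_{k,l,n}$ define an *admissible* schedule, and every GMAI below is admissible. In an *inexact* GMAI, $T_{k,l}(z^{k,l})$ is replaced by $T_{k,l}(z^{k,l})+\xi^{k,l}$.

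We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for a vector of ones. The symbols $\le$ and $\ll$ denote componentwise weak and strict inequality. The iteration is *locally convergent* if, for some $\delta>0$, every GMAI whose start lies within $\delta$ of $x^*$ tends to $x^*$. It is *stable* if for each $\kappa>0$ every GMAI whose start lies sufficiently near $x^*$ stays within $\kappa$ of $x^*$.

Progress is counted in rounds, much as in [16]. Put $K_0=s$. Let $K_m'$ be the least $K\ge K_m$ such that the steps $k\ge K$ read only iterates of index at least $K_m$. Let $K_{m+1}$ be the least $K>K'_m$ with $S_{K_m'}\cup\dots\cup S_{K-1}=\{1,\dots,L\}$.

The letter $r$ always denotes a nonnegative vector with $2N$ components $r_{\pm1},\dots,r_{\pm N}$. Define

$$B_n(r)=[x_n^*-r_{-n},\,x_n^*+r_n],\qquad B(r)=\prod_nB_n(r),\qquad \mathscr L_n=\{l:e_{l,n}>0\},$$

$$p_{l,\pm n}(r)=\sup\{\pm(T(z)-x^*)_n:\ T\in\mathscr T_l,\ z\in B(r)\},\qquad l\in\mathscr L_n.$$

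We assume throughout that, for some $R\gg0$,

$$\text{each }p_{l,\pm n}\text{ is finite and continuous for }r\le R,\text{ and }p_{l,\pm n}(0)=0.\tag{2.1}$$

This holds if the pools are equicontinuous and $E_lT(x^*)=E_lx^*$ for $T\in\mathscr T_l$. It also holds for the possibly discontinuous operators of [16] (Remark 1). For $r\le R$, let

$$\Gamma_{\pm n}(r)=\max\Big\{\max_{l\in\mathscr L_n}p_{l,\pm n}(r),\ \sum_{l\in\mathscr L_n}e_{l,n}\,p_{l,\pm n}(r)+(e_n-1)^+r_{\mp n}\Big\}.\tag{2.2}$$

The map $\Gamma$ is continuous and order preserving, and $\Gamma(0)=0$.

THEOREM 1. *Assume* (2.1), *and consider the following statements.*

(i) *For some $\delta>0$, no $r$ with $0<\|r\|\le\delta$ satisfies $\Gamma(r)\ge r$.*

(ii) *For some (equivalently, every) $\beta\in(0,1)$ there is a continuous curve $\sigma(t)\le R$, $0\le t\le1$, with $\sigma(0)=0$ and strictly increasing components, such that $\Gamma(\sigma(t))\le\sigma(\beta t)$.*

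(iii) *There are $\delta>0$ and $\alpha_m\to0$ such that every GMAI with start within $\delta$ of $x^*$ satisfies $\|x^k-x^*\|\le\alpha_m$ for $k\ge K_m$.*

(iv) *For some $\delta>0$, every inexact GMAI with $s=0$, $\|x^0-x^*\|\le\delta$, $\|\xi^{k,l}\|\le\delta$, and $\xi^{k,l}\to0$ converges to $x^*$.*

*Then* (i) *and* (ii) *are equivalent, and they imply* (iii), (iv), *and stability. If all operators are continuous, the four statements are equivalent.*

For a large class of operators the uniformity in (iii) can be dropped. Call a component $n$ *unrelaxed* if $\mathscr L_n$ has a single element $l$ and $e_{l,n}=1$. "Subanalytic" means globally subanalytic, and a map is subanalytic near $x^*$ if its restriction to some box around $x^*$ is subanalytic. Real analytic maps and semialgebraic maps have this property.

THEOREM 2. *Assume* (2.1). *Let the pools be finite, and let the operators be continuous and subanalytic near $x^*$.*

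(a) *If no component is unrelaxed, the iteration is locally convergent if and only if* (i) *holds.*

(b) *If each pool consists of one operator, continuously differentiable near $x^*$, then for arbitrary weights the iteration is stable and locally convergent if and only if* (i) *holds.*

In the proofs we take $x^*=0$. Theorem 1 rests on three lemmas. Let $\mu$ be the smallest of $\frac12$ and the positive weights $e_{l,n}$, and put

$$\Psi(r)=(1-\mu)r+\mu\Gamma(r),\qquad \bar e=\max_ne_n.$$

LEMMA 3. *Let $\Gamma(r)\le r\le R$.*

(a) *If $x^k$ and the $z^{k,l}$ lie in $B(r)$ and $\|\xi^{k,l}\|\le\eta$, then $x_n^{k+1}\in B_n(\Psi(r)+\bar e\eta\mathbf 1)$ whenever $S_k$ meets $\mathscr L_n$. The other components do not change.*

(b) *A GMAI with start in $B(r)$ satisfies $x^k\in B(\Psi^m(r))$ for $k\ge K_m$. The vectors $\Psi^m(r)$ decrease to a fixed point of $\Gamma$.*

*Proof.* (a): The errors contribute at most $\bar e\eta$, so let $\eta=0$. Put $e=\sum_{l\in S_k}e_{l,n}\ge\mu$. If $e\le1$, then

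$$\pm x_n^{k+1}\le(1-e)r_{\pm n}+e\Gamma_{\pm n}(r)\le\Psi_{\pm n}(r).$$

If $e>1$, then, the $p_{l,\pm n}$ being nonnegative,

$$\pm x_n^{k+1}\le(e-1)r_{\mp n}+\sum_{l\in S_k\cap\mathscr L_n}e_{l,n}p_{l,\pm n}(r)\le\Gamma_{\pm n}(r)\le\Psi_{\pm n}(r).$$

(b): Since $\Psi$ preserves order and $\Psi(r)\le r$, the vectors $r^m=\Psi^m(r)$ decrease. Hence $\Gamma(r^m)\le r^m$, and the limit is fixed by $\Gamma$. By (a), all iterates lie in $B(r^0)$. Suppose $x^k\in B(r^m)$ for $k\ge K_m$. By (a), each step $k\ge K'_m$ puts every component $n$ that it updates into $B_n(r^{m+1})$. Every component has had such an update by time $K_{m+1}$. ∎

LEMMA 4. *Local convergence implies $\bar e<2$.*

*Proof.* Suppose $e_n\ge2$. Fix $T_l\in\mathscr T_l$ and put $g(z)=e_n^{-1}\sum_le_{l,n}T_l(z)_n$. A step in which all processors report and read the same $z$ gives

$$x_n^{k+1}-g(z)=(1-e_n)(x_n^k-g(z)).$$

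Suppose that at time $k$ an earlier iterate $z$ satisfies $|x_n^k-g(z)|\ge\delta$. This is so for the start $x^0=0$, $x^1=\delta\mathbf 1$, with $z=x^0$. Put $z'=x^k$. Two steps reading $z$ give values on opposite sides of $g(z)$, each at distance at least $\delta$ from it. One of the two is therefore at distance at least $\delta$ from $g(z')$. Stop at that one, replace $z$ by $z'$, and repeat. The delays are bounded, and every step moves the $n$th component by at least $2\delta$. ∎

We call $X$ an *$\varepsilon$-net* for $X'$ if every point of $X'$ is within $\varepsilon$ of a point of $X$. For $l\in\mathscr L_n$ and $S\subseteq\mathscr L_n$, write

$$P_{l,n}=[-p_{l,-n}(r),p_{l,n}(r)],\quad V_{l,n}(Z)=\{T(z)_n:T\in\mathscr T_l,\ z\in Z\},\quad \theta_S=1-\sum_{l\in S}e_{l,n}.$$

LEMMA 5. *Let the operators be continuous, $\bar e<2$, $r\le R$, and $r\le\Gamma(r)$.*

(a) *For each $\eta>0$ there is $\varepsilon(\eta)>0$ such that, if $Z$ is an $\varepsilon(\eta)$-net for $B(r)$, each $V_{l,n}(Z)$ is an $\eta$-net for $P_{l,n}$.*

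(b) *Each of the intervals $[0,r_n]$ and $[-r_{-n},0]$ is contained in a set*

$$\theta_SB_n(r)+\sum_{l\in S}e_{l,n}P_{l,n}\tag{2.3}$$

*with $|\theta_S|<1$, where $\theta_S\neq0$ unless $n$ is unrelaxed.*

(c) *Let $\vartheta<1$ bound the numbers $|\theta_S|$ in* (b). *Any real $x$ can be brought arbitrarily close to any $y\in B_n(r)$ by finitely many maps*

$$\psi(x)=\theta_Sx+\sum_{l\in S}e_{l,n}u_l,\qquad u_l\in P_{l,n},\quad|\theta_S|\le\vartheta.$$

*Changing every $u_l$ by at most $\eta$ changes the result by at most $2\eta/(1-\vartheta)$.*

*Proof.* (a): For each $T\in\mathscr T_l$, the values $T(z)_n$, $z\in B(r)$, form an interval containing $0$. The union of these intervals is therefore dense in $P_{l,n}$. Choose finitely many pairs $(T,z)$ whose values form an $\eta/2$-net, and use the continuity of $T$ at $z$.

(b): The set (2.3) is an interval containing $0$. By symmetry it suffices to choose $S$ so that its right end is at least $r_n$. If $e_n>1$ and the second expression in (2.2) is at least $r_n$, take $S=\mathscr L_n$; then $-1<\theta_S<0$.

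Otherwise $p_{l,n}(r)\ge r_n$ for some $l$, because for $e_n\le 1$ the second expression does not exceed the first. Take $S=\{l\}$. If $e_n>1$, then $e_{l,n}p_{l,n}(r)<r_n$, so $e_{l,n}<1$. If $e_n\le1$, then $e_{l,n}\le1$, with equality only for unrelaxed $n$. The right end is $(1-e_{l,n})r_n+e_{l,n}p_{l,n}(r)\ge r_n$.

(c): Repeated use of (b) gives $y=\psi_1\circ\dots\circ\psi_j(y_j)$ with $y_j\in B_n(r)$. The same composition sends $x$ to within $\vartheta^j|x-y_j|$ of $y$. The last assertion follows by summing a geometric series. ∎

Our divergent iterations are built in *stages*. Stage 0 is the start. Each later stage is a finite run of steps that begins with a step of all processors and reads only iterates produced in that stage or the preceding one. Any infinite sequence of stages is admissible. The *store* of a stage is $Z=\prod_nZ_n$, where $Z_n$ is the set of $n$th components of its iterates. Since delays may depend on $n$, every vector of $Z$ can be read in the next stage.

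*Proof of Theorem 1.*

*Step 1: (i) and (ii) are equivalent.* Assume (i). Take a positive $\delta_1\le\min(\delta,\min_iR_i)$ and let $\Delta=\{r:\sum_ir_i=\delta_1\}$. By compactness,

$$\zeta=\min_{r\in\Delta}\max_i\,(r_i-\Gamma_i(r))>0.$$

Apply Brouwer's theorem to the map sending $r$ to the multiple of $\Gamma(r)+\zeta\mathbf 1$ that lies in $\Delta$. We obtain $r^0\gg0$ with $\Gamma(r^0)+\zeta\mathbf 1=\lambda r^0$. The definition of $\zeta$ forces $\lambda\le1$, so

$$\Gamma(r^0)\ll r^0.\tag{2.4}$$

By Lemma 3(b) and (i), $\Psi^m(r^0)\to0$.

Given $\beta$, let $\sigma$ run affinely from $\Psi(r^0)$ to $r^0$ on $[\beta,1]$. Extend it by $\sigma(\beta t)=\Psi(\sigma(t))$ and $\sigma(0)=0$. The curve is continuous, and its components increase strictly because $\Psi$ preserves $\ll$. From $\Psi(\sigma(t))\le\sigma(t)$ we get $\Gamma(\sigma(t))\le\Psi(\sigma(t))=\sigma(\beta t)$.

Conversely, assume (ii) and let $0\ne r\le\sigma(1)$. Take the least $t$ with $r\le\sigma(t)$; it is positive. Then $\Gamma(r)\le\sigma(\beta t)$, so $r\le\Gamma(r)$ is impossible.

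*Step 2: (i) implies stability, (iii), and (iv).* The first two follow from Lemma 3(b), since $\delta_1$ can be arbitrarily small. For (iv), take $\delta$ with $\delta\mathbf 1\le r^0$ and $\Psi(r^0)+\bar e\delta\mathbf 1\le r^0$. By Lemma 3(a), all iterates lie in $B(\sigma(1))$. Suppose $x^k\in B(\sigma(t))$ for all large $k$, where $t>0$. The errors tend to zero and $\Psi(\sigma(t))\ll\sigma(\beta^{1/2}t)$. Hence Lemma 3(a) and admissibility give $x^k\in B(\sigma(\beta^{1/2}t))$ for all large $k$. Thus $x^k\to0$.

*Step 3: for continuous operators, (iii) implies (i).* By Lemma 4, $\bar e<2$. Suppose $0\ne r\le\Gamma(r)$, with $\|r\|$ at most the $\delta$ of (iii).

If a store $Z$ is an $\varepsilon(\eta)$-net for $B(r)$, the next store can be made a $C\eta$-net for $B(r)$, where $C=1+2/(1-\vartheta)$. To do so, treat the components one at a time. Steer component $n$ toward each point of a fine finite net of $B_n(r)$ in turn, as in Lemma 5(c), replacing each $u_l$ by a point of $V_{l,n}(Z)$ within $\eta$ of it. The effect on the other components is harmless, because Lemma 5(c) permits any initial value.

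Given $m$, put $\varepsilon_{2m+1}=\|r\|/2$ and $\varepsilon_{j-1}=\varepsilon(\varepsilon_j/C)$. Choose a start in $B(r)$ whose store is an $\varepsilon_0$-net. Build stages $j=1,\dots,2m+1$ whose stores are $\varepsilon_j$-nets, and then continue synchronously.

Let $k_j$ be the last index of stage $j$. If $K_i\le k_{2i}$, then $K_i'\le k_{2i+1}$ and $K_{i+1}\le k_{2i+2}$. So $K_m\le k_{2m}$. Stage $2m+1$ contains an iterate of norm at least $\|r\|/2$. Therefore $\alpha_m\ge\|r\|/2$ for every $m$, a contradiction.

*Step 4: for continuous operators, (iv) implies (i).* Any start sufficiently near $0$ can be produced from its first vector by synchronous steps with errors at most $\delta$. This follows from (2.1) and the invertibility of $\sum_lE_l$. Thus the conclusion of (iv) holds for all starts within some $\delta'>0$ of $0$, and Lemma 4 gives $\bar e<2$.

Suppose $0\ne r\le\Gamma(r)$ and $\|r\|\le\delta'$. If the store of stage $j-1$ is an $\varepsilon(\delta/j)$-net for $B(r)$, then errors at most $\delta/j$ make every $u_l\in P_{l,n}$ available exactly. By Lemma 5(c), the store of stage $j$ can be made both an $\varepsilon(\delta/(j+1))$-net and an $\|r\|/2$-net. Begin with a sufficiently fine start in $B(r)$. The errors tend to zero, but the iterates do not, contrary to (iv). ∎

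We turn to Theorem 2. Only the necessity of (i) remains to be proved. For the next three lemmas, assume the hypotheses of (a) or (b), local convergence with radius $\delta$, and, in case (b), stability. In Step 3 the nets were allowed to become coarser at each stage. We now show that exact steps can refine a net as much as we please, at the cost of shrinking the box slightly.

We use the following facts from [7].

- Sets defined from subanalytic sets by first-order formulas are subanalytic.
- If $0$ is a limit point of a subanalytic set, there is a continuous subanalytic curve that starts at $0$ and lies in the set for $t>0$ (curve selection).
- A subanalytic function of $t>0$ is continuously differentiable for small $t$. It either vanishes for small $t$ or is asymptotic to $at^\nu$ as $t\to0$, with $a\ne0$ and $\nu$ rational.

In particular, for small $t>0$ each component of a nonnegative subanalytic curve starting at $0$ is either identically zero or has a positive continuous derivative.

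Suppose finitely many exact stages have been completed from a start within $\delta$ of $0$, and let $Z$ be the last store. Let $Y_n$ be the set of numbers $y$ with this property: every possible next stage can be prolonged so that the $n$th component of its last iterate is as close to $y$ as desired. Put $Y=\prod_nY_n$.

LEMMA 6.

(a) *$Y_n$ is closed and contains $0$.*

(b) *If $y\in Y_n$, $\emptyset\ne S\subseteq\mathscr L_n$, $T_l\in\mathscr T_l$, and $z^l\in\prod_j(Y_j\cup Z_j)$, then*

$$\theta_Sy+\sum_{l\in S}e_{l,n}T_l(z^l)_n\in Y_n.$$

(c) *For every bounded $X\subseteq Y$ and $\varepsilon>0$, the next store can be made an $\varepsilon$-net for $X$.*

*Proof.* Closedness is immediate. Prolonging a stage by synchronous steps forever gives a GMAI, which tends to $0$. This proves (a).

For (b), prolong the given stage so as to record, one after another, approximations to those components of the $z^l$ that are not already stored. Prolong it again to bring component $n$ near $y$. Then make one step with the set $S$, and use the continuity of the $T_l$.

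For (c), record in the same way the components of the points of a fine finite net in $X$. ∎

Let $U$ be the set of unrelaxed components. The next lemma is needed only in case (b), since $U$ is empty in case (a). For $n\in U$, write $f_n(z)=T_l(z)_n$, where $\mathscr L_n=\{l\}$. An update of component $n$ simply writes $f_n(z)$.

LEMMA 7. *There are $q\in(0,1)$, $\kappa>0$, a set $U_0\subseteq U$, and, for each $n\in U$, a number $w_n\ge1$ and a function $F_n(y,c)$ with the properties below. Here $y$ is a scalar, and $c$ is a finite list of scalars $c_i$, each with a type $j(i)\in\{1,\dots,N\}$. All arguments have modulus at most $\kappa$. None of these objects depends on the completed stages.*

(a) *$F_n$ is continuously differentiable, $F_n(0,0)=0$, and $|\partial F_n/\partial c_i|\,w_{j(i)}\le qw_n$ whenever $j(i)\in U$.*

(b) *If $y\in Y_n$ and all $c_i\in Y_{j(i)}$, then $F_n(y,c)\in Y_n$.*

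(c) *If $r\le\Gamma(r)$ and $\|r\|\le\kappa$, each point of $B_n(r)$ equals $F_n(y,c)$ for some $y\in B_n(r)$ and $c_i\in B_{j(i)}(r)$.*

(d) *For $n\notin U_0$, $F_n$ is independent of $y$. For $n\in U_0$, it is increasing in $y$, and $F_n(y,0)=\phi_n(\phi_n(y))$, where $\phi_n(0)=0$, $\phi_n(Y_n)\subseteq Y_n$, and $0<\phi_n'(y)<1$ for $y\ne0$.*

*Proof.* Let $H=(\partial_jf_n(0))_{n,j\in U}$, and draw an arc $n\to j$ when $H_{nj}\ne0$. A *class* is a strongly connected component of this graph. The *weight* of a cycle is the product of the $|H_{nj}|$ along it.

*Step 1: the cycles.* Let $\mathscr C$ be a class containing a cycle. Let $\rho$ and $u\gg0$ be the Perron root and vector of the corresponding block of $|H|$. We show that $\rho\le1$, using the choice of signs from [5].

If $\rho>1$, take $\lambda\in(1/\rho,1)$. Near $0$ we have $\partial_jf_n/H_{nj}\ge\lambda$ on all arcs of $\mathscr C$. By stability, every iteration with start $0,\ a\mathbf 1,\ -a\mathbf 1$ stays in this neighborhood if $a>0$ is small. Suppose each component $j\in\mathscr C$ has taken a value at least $tu_j$ and a value at most $-tu_j$, where $t>0$. To update $n\in\mathscr C$, read one of these values along each arc $n\to j$ in $\mathscr C$, and read $0$ elsewhere. Suitable signs give a value at least $\lambda\rho tu_n$, and the opposite signs give a value at most $-\lambda\rho tu_n$. Finitely many repetitions leave the neighborhood. Any finite run extends to an admissible one, so this contradicts stability.

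Hence $\sum_{j\in\mathscr C}|H_{nj}|u_j/u_n\le1$ for $n\in\mathscr C$, and every simple cycle has weight at most 1. If its weight is 1, each of its vertices has only one outgoing arc within the class. The cycle is then the whole class. Let $U_0$ be the union of the classes of this kind.

*Step 2: the functions.* For $n\in U\setminus U_0$, put $F_n(y,c)=f_n(c)$, with $j(i)=i$.

For $n\in U_0$, let $\ell$ be the length of its cycle, and let $\pi$ be the successor map of the cycle. Substitute $f_{\pi(n)}$ for the variable $z_{\pi(n)}$ of $f_n$. In the substituted function, substitute $f_{\pi^2(n)}$ for $z_{\pi^2(n)}$, and continue until $4\ell$ functions have been used. Call the variable $z_n$ of the innermost function $y$. Regard all remaining arguments as independent variables $c_i$, the type of each being its position in its function. This defines $F_n$. Define $\phi_n(y)$ in the same way with $2\ell$ functions and all other arguments zero. Then

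$$F_n(y,0)=\phi_n(\phi_n(y)),\qquad \partial_yF_n(0,0)=\phi_n'(0)=1.$$

Lemma 6 gives (b), and also $\phi_n(Y_n\cup Z_n)\subseteq Y_n$. If $r\le\Gamma(r)$, then $f_j(B(r))\supseteq B_j(r)$ for all $j\in U$. Solving from the outermost function inward gives (c).

*Step 3: the sign of $\phi_n'-1$.* This subanalytic function has constant sign, possibly zero, on some interval $(0,\kappa]$.

If it is positive, then $\phi_n(y)>y$ there, and the $\phi_n$-orbit of any $y\in(0,\kappa]$ eventually exceeds $\kappa$. Finitely many steps from the start $0,\ y\mathbf 1$ reproduce this part of the orbit, contrary to stability.

If it is zero, then $\phi_n(y)=y$ there. Take $a>0$ with $2a<\min(\kappa,\delta)$. If $Z_n$ meets $(a,2a)$, so does $Y_n$. By Lemma 6(c), the $n$th factor of the next store can be made to meet it too. Repeating this forever contradicts local convergence.

So $\phi_n'<1$ on $(0,\kappa]$, and the same argument applies to negative $y$. This proves (d) for small $\kappa$.

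*Step 4: the numbers $w_n$.* For $n,j\in U$, let $G_{nj}$ be the largest of the numbers $|\partial F_n/\partial c_i(0,0)|$ with $j(i)=j$, or zero if there are none. For $n\notin U_0$ we have $G_{nj}=|H_{nj}|$. For $n\in U_0$, the chain rule shows that $G_{nj}>0$ only if $j$ is reachable from $n$ and lies in another class. Every cycle of $G$ is therefore a cycle of $|H|$ avoiding $U_0$, and has weight less than 1.

Choose $q_0\in(0,1)$ larger than the geometric means of the entries along all simple cycles of $G$. Let $w_n$ be the largest weight, in $G/q_0$, of a walk starting at $n$, the empty walk having weight 1. Then $1\le w_n<\infty$ and $G_{nj}w_j\le q_0w_n$. Take $q\in(q_0,1)$ and decrease $\kappa$ to obtain (a). ∎

LEMMA 8. *If* (i) *fails, there is a nondecreasing curve $r(t)\ne0$, $0<t\le t_0$, with $\|r(t_0)\|\le\delta$ and the following property. For $0<t'<t\le t_0$ there is $\varepsilon>0$, depending only on $t$ and $t'$, such that $B(r(t'))\subseteq Y$ whenever the last store $Z$ is an $\varepsilon$-net for $B(r(t))$.*

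*Proof.* Near $0$ the set $\{r\ne0:r\le\Gamma(r)\}$ is subanalytic, and $0$ is a limit point of it. Select a curve $r(t)$ in this set, starting at $0$. Take $t_0$ so small that $\|r(t_0)\|\le\delta$ and each component is zero or has a positive continuous derivative on $(0,t_0]$. If $U\ne\emptyset$, require also that $\|r(t_0)\|\le\kappa$, and that $|F_n|\le\kappa$ for arguments of modulus at most $\|r(t_0)\|$.

Put $r=r(t)$ and $\tau_0=(t+t')/2$, and choose $\lambda\in(0,1)$ with $r(\tau_0)\le\lambda r$. By Lemma 4, Lemma 5 applies. We take $\varepsilon=\varepsilon(\eta)$, where $\eta$ is small in terms of $t$ and $t'$ only.

*Step 1: $Y_n$ contains $J=\lambda B_n(r)$ for $n\notin U$.* We may assume $J\ne\{0\}$. Let $y\in J$. By Lemma 5(b), there is $S$ with $0<|\theta_S|\le\vartheta$ such that the interval $y-\theta_SJ$ meets $\lambda Q$, where

$$Q=\sum_{l\in S}e_{l,n}P_{l,n}=[-Q^-,Q^+].$$

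The set $V=\sum_{l\in S}e_{l,n}V_{l,n}(Z\cup\{0\})$ contains $0$ and is a $2\eta$-net for $Q$.

We claim that $y-\theta_SJ$ meets $V$. This is clear if it contains $0$. Otherwise suppose, by symmetry, that it lies to the right of $0$. Its left end is then in $(0,\lambda Q^+]$. So it shares with $Q$ an interval of length at least

$$\min\{|\theta_S|\,|J|,\ (1-\lambda)Q^+\}>0,$$

where $|J|$ is the length of $J$. There are only finitely many such bounds, and we take $4\eta$ smaller than all of them. The claim follows.

Thus $y=\theta_Sy'+u$ with $y'\in J$ and $u\in V$. By Lemma 6, $\theta_SY_n+u\subseteq Y_n$. Hence

$$\sup_{y\in J}\operatorname{dist}(y,Y_n)\le\vartheta\sup_{y\in J}\operatorname{dist}(y,Y_n),$$

and $J\subseteq Y_n$. If $U$ is empty, the lemma is proved.

*Step 2: gaps in the unrelaxed components.* For $t'\le\tau\le\tau_0$, say that $Y$ has *mesh $\gamma$ at $\tau$* if, for each $n\in U$, every interval contained in $B_n(r(\tau))\setminus Y_n$ has length at most $\gamma w_n$. For $n\in U$ we have $V_{l,n}(Z)\subseteq Y_n$ and $P_{l,n}\supseteq B_n(r)$. So $Y$ has mesh $2\eta$ at $\tau_0$.

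Suppose $Y$ has mesh $\gamma$ at $\tau$, and put $D_j=Y_j\cap B_j(r(\tau))$. Each $D_j$ is compact and contains $0$. It equals $B_j(r(\tau))$ for $j\notin U$, and it is a $\gamma w_j$-net for that interval for $j\in U$. For $n\in U$ and $y\in D_n$, consider the compact set

$$X_n(y)=\{F_n(y,c):c_i\in D_{j(i)}\}\subseteq Y_n.$$

We claim that every gap $(a,a')$ between points of $X_n(y)$ has length at most $q\gamma w_n$. Take allowed $c,c'$ with $F_n(y,c)\le a$ and $F_n(y,c')\ge a'$. By changing one coordinate at a time, we may assume that they differ only in one coordinate $i$. Among such pairs on this line, choose one at minimal distance. No point of $D_{j(i)}$ lies strictly between $c_i$ and $c_i'$. Hence $j(i)\in U$ and $|c_i-c_i'|\le\gamma w_{j(i)}$. Lemma 7(a) now gives the claim.

*Step 3: refinement.* Let $n\in U$, suppose $b=r_n(\tau)>0$, and put $y_0=\max D_n$. By Lemma 7(c) and (d), $F_n(b,c)\ge b$ for some $c$ with $c_i\in B_{j(i)}(r(\tau))$. Move the arguments to nearest points of the sets $D_j$. Since the derivatives of $F_n$ are bounded,

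$$y_2\equiv\max X_n(y_0)\ge b-C_1\gamma,$$

with $C_1$ independent of $\tau$, $\gamma$, and $Y$. We show that, for small $\gamma$,

$$Y_n\text{ has no gap longer than }q\gamma w_n\text{ in }[0,y_2].\tag{2.5}$$

If $n\notin U_0$, then $0\in X_n(y_0)$, and Step 2 gives (2.5).

Let $n\in U_0$ and write $\phi=\phi_n$. The number $b-\phi(b)$ has a positive lower bound for $\tau\in[t',\tau_0]$. So for $\gamma$ below a fixed threshold we have $y_2\ge\phi(b)$. The point $y_1=\phi(\phi(y_0))$ belongs to $X_n(y_0)$, and

$$0\le y_1\le\phi(\phi(b))\le\phi(y_2).$$

Consequently the intervals $\phi^j([y_1,y_2])$, $j\ge0$, overlap consecutively. They cover $(0,y_2]$, since $\phi^j(y_1)\to0$. The map $\phi$ is increasing, does not increase distances, and sends $Y_n$ into itself. By Step 2, each of these intervals has its ends in $Y_n$ and contains no gap of $Y_n$ longer than $q\gamma w_n$. This proves (2.5).

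The same argument applies to the negative half of $B_n(r(\tau))$. On $[t',\tau_0]$, the nonzero components of the curve have derivatives at least some $c_0>0$. Put $C_2=C_1/c_0$. We have shown that, for $\gamma$ below the threshold, mesh $\gamma$ at $\tau$ implies mesh $q\gamma$ at $\tau-C_2\gamma$, provided $\tau-C_2\gamma\ge t'$.

Take $\eta$ so small that $2\eta$ is below the threshold and $2C_2\eta/(1-q)\le\tau_0-t'$. By induction, $Y$ has mesh $2\eta q^j$ at $t'$ for every $j$. Since $Y$ is closed and contains $0$, it contains $B(r(t'))$. ∎

*Proof of Theorem 2.* Sufficiency is contained in Theorem 1. For necessity, suppose that (i) fails, and take the curve of Lemma 8. Put $t_j=\frac12(1+2^{-j})t_0$ and $a=\frac12\|r(t_0/2)\|>0$. Let $\varepsilon_j\le a$ be as in Lemma 8 for $t=t_j$ and $t'=t_{j+1}$.

Choose a start in $B(r(t_0))$ whose store is an $\varepsilon_0$-net for that box. By Lemmas 8 and 6(c), the stages can be chosen in succession so that the store of stage $j$ is an $\varepsilon_j$-net for $B(r(t_j))$. Every stage then contains an iterate of norm at least $a$. This contradicts local convergence. ∎

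The following remarks relate the theorems to (1.2) and discuss their hypotheses.

REMARK 1. Let $\mathscr T_l$ consist of all maps with $|(T(z)-x^*)_n|\le\beta v_n\|z-x^*\|_v$ whenever $e_{l,n}>0$ and $\|z-x^*\|_v\le\delta$. This includes both forms of the hypothesis in [16]. With $|r|_v=\max r_{\pm j}/v_j$, we have $p_{l,\pm n}(r)=\beta v_n|r|_v$, and so

$$|\Gamma(r)|_v\le\max\{\beta,\ (1+\beta)\bar e-1\}\,|r|_v.$$

The factor is less than 1 exactly when $\bar e<2/(1+\beta)$. Lemma 3(b) with $r_{\pm n}=\delta v_n$ now gives the main theorem of [16] on the same ball.

REMARK 2. If $\sum_lE_l\le I$, the second expression in (2.2) is redundant. Condition (i) then depends only on which weights are nonzero, so further damping can neither create nor destroy it.

Given (ii), choose increasing homeomorphisms $h_n$ of the line with $h_n(x_n^*\pm\sigma_{\pm n}(t))=\pm t$. Near $x^*$,

$$|h_n(T(z)_n)|\le\beta\max_j|h_j(z_j)|,\qquad T\in\mathscr T_l,\quad l\in\mathscr L_n.$$

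Thus, in the situations where Theorems 1 and 2 make (i) necessary, the contraction estimate of [16] is also necessary once each coordinate axis may be rescaled nonlinearly.

REMARK 3. Theorem 2 needs starts of more than one vector. Take $L=1$, $E_1=\frac12I$, $x^*=0$, and

$$T(z)=\big(z_1[1-(z_1-z_2)^2],\ z_2[1-(z_1+z_2)^2]\big).$$

Here $\Gamma(t\mathbf 1)\ge t\mathbf 1$, so (i) fails.

Let $B(r)$ be the box with opposite corners $0$ and a small $x^0$. Then $\Gamma(r)\le r$. On this box one of the two components satisfies $|T(z)_n|\le|z_n|(1-z_n^2)$, and the other does so when that first component vanishes. Hence $\Gamma$ has no nonzero fixed point below $r$, and every GMAI with $s=0$ and small $x^0$ converges by Lemma 3. By Theorem 1, arbitrarily small errors tending to zero can destroy this convergence.

REMARK 4. Subanalyticity cannot be omitted from Theorem 2(a). Take $N=L=1$, $E_1=\frac12$, and $T=-f$. Here $f$ is odd and continuous, equals $2^j$ on $[2^j,\frac32 2^j]$ for every integer $j$, and is affine between these intervals. Condition (i) fails at $r=2^j\mathbf 1$.

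Every GMAI is nevertheless convergent. It is bounded, because $|f(y)|\le|y|$. The numbers $b_\pm=\limsup(\pm x^k)^+$ satisfy $b_\pm\le f(b_\mp)\le b_\mp$, so both equal some $b=f(b)$. Suppose $b>0$. Then $b$ is a power of 2, and eventually $|T(z^{k,1})|\le b$. Just after a late change of sign we have $|x^k|\le b/2$, and from then on $|x^j|<b$. By some time $K\ge k$, the iterates before $x^k$ are no longer read. Then $\max_{k\le j\le K}|x^j|<b$ bounds all later iterates, a contradiction.

REMARK 5. The necessity proofs use the freedom in (1.1) to delay components separately and without a uniform bound. They give no criterion for bounded delays. We have not determined whether stability can be dropped from Theorem 2(b), or whether that part extends to nonsmooth or varying operators. Theorem 1 applies in those cases.

## 3. APPLICATIONS TO LINEAR AND NONLINEAR SYSTEMS

### 3.1. Linear and Piecewise Linear Cases

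If $\Gamma$ is positively homogeneous, then

$$\text{(i)}\iff\Gamma(r)\ll r\text{ for some }r\gg0.\tag{3.1}$$

One direction is (2.4), and the other follows from (ii) with $\sigma(t)=tr$. Write $r_\pm=(r_{\pm n})_n$, and let $H^+,H^-\ge0$ be the entrywise positive and negative parts of a matrix $H$.

For $T_l(z)=x^*+H_l(z-x^*)$ we have $p_{l,\pm n}(r)=(H_l^+r_\pm+H_l^-r_\mp)_n$. The map $\Gamma$ is convex and commutes with the exchange of $r_+$ and $r_-$. By averaging, we may take $r_+=r_-=v$ in (3.1). By Theorem 2(b), the iteration is stable and locally convergent exactly when some $v\gg0$ satisfies

$$(|H_l|v)_n<v_n\quad(l\in\mathscr L_n),\qquad \sum_lE_l(v+|H_l|v)\ll2v.$$

For $H_l=H$ and $\sum_lE_l=\omega I$, this is the classical condition $\rho(|H|)<1$, $\omega<2/(1+\rho(|H|))$ of [5].

For nonsmooth operators the two sides of a box can behave very differently. Consider

$$T_l(z)=\max(Wz,0),\qquad x^*=0,\qquad\sum_lE_l=\omega I.\tag{3.2}$$

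This is the form of the projected Jacobi operator at a fully degenerate solution of a linear complementarity problem. The norm estimate displayed in (1.2) requires $\rho(|W|)<1$.

THEOREM 9. *For* (3.2), *put $\nu=(\omega-1)^+$. Each of* (i)–(iv) *is equivalent to*

$$\rho(W^++\nu W^-)<1-\nu.$$

*If $\omega\ne1$, so is local convergence.*

*Proof.* For $\omega\le1$ we have $\Gamma(r)=(W^+r_++W^-r_-,\,0)$, and (3.1) reduces to $\rho(W^+)<1$. For $\omega>1$,

$$\Gamma(r)=(\omega W^+r_++\omega W^-r_-+\nu r_-,\ \nu r_+).$$

Eliminating $r_-$, we see that (3.1) holds exactly when some $r_+\gg0$ satisfies

$$\omega(W^++\nu W^-)r_+\ll(1-\nu^2)r_+=\omega(1-\nu)r_+.$$

Now apply Theorems 1 and 2(a). ∎

In particular, the negative entries of $W$ are irrelevant when $\omega\le1$.

### 3.2. Nonlinear Cases

THEOREM 10. *Assume* (2.1). *Let the pools be finite, and let the operators be continuous and subanalytic near $x^*$.*

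(a) *If* (i) *holds, then* (iii) *holds with $\alpha_m=O(m^{-a})$ for some $a>0$.*

(b) *If the operators are semialgebraic, given by formulas with rational coefficients, and $x^*$ and the weights are rational, then an algorithm decides* (i). *In particular, for one polynomial operator per processor and rational data, it is decidable whether the iteration is stable and locally convergent.*

*Proof.* (a): By (2.4), $0$ is a limit point of $\{r\gg0:\Gamma(r)\ll r\}$. Select a subanalytic curve $r(t)$ in this set, starting at $0$. Its components increase strictly for small $t$. The function

$$\chi(t)=\min\{\tau\ge0:\Psi(r(t))\le r(\tau)\}$$

is subanalytic, and $\chi(t)<t$ for $t>0$. Hence there are $\nu>1$ and $t_0>0$ such that $\chi(t)\le t-t^\nu$ and $\|r(t)\|\le t^{1/\nu}$ on $[0,t_0]$.

Put $\tau_m=\chi^m(t_0)$. As long as these numbers are positive, $\tau_{m+1}^{1-\nu}\ge\tau_m^{1-\nu}+\nu-1$. So $\tau_m=O(m^{-1/(\nu-1)})$. Since $\Psi^m(r(t_0))\le r(\tau_m)$, Lemma 3(b) gives the bound.

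(b): By (2.2), statement (i) is a first-order sentence about the ordered field of real numbers. Such sentences are decidable by Tarski's theorem [17]. The last assertion follows from Theorem 2(b). ∎

As an example that linearization does not settle, let $\sum_lE_l\le I$, $x^*=0$, and

$$T_l(z)=(z_1-z_1^3+\kappa z_2,\ z_1^3).$$

For $\kappa\ne0$, this operator increases every weighted maximum norm at some points arbitrarily near $0$.

Suppose $r$ is small and $r\le\Gamma(r)$. Put $a=\max r_{\pm1}$ and $b=\max r_{\pm2}$. Then $b\le a^3\le|\kappa|b$, which forces $r=0$ if $|\kappa|<1$. If $|\kappa|\ge1$, then $r_{\pm1}=t$, $r_{\pm2}=t^3$ satisfies $r\le\Gamma(r)$. By Theorem 2(b), the iteration is stable and locally convergent exactly when $|\kappa|<1$.
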